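# Growth of the Lipschitz constant of solutions to linear-quadratic elliptic boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear-quadratic Neumann boundary control problems with box constraints and Tikhonov weight $\gamma$ are studied on smooth domains. The optimal control depends on a linear perturbation of the cost with Lipschitz constant $1/\gamma$ in $L^2$. We ask for the best constant in $L^\infty$ as $\gamma\to0$. If the state is observed in the whole of a planar domain, but not on its boundary, the exact order is $\gamma^{-4/3}|\log\gamma|^{-2/3}$. In higher dimensions this is a lower bound. In every dimension the order is $\gamma^{-1}$ if the boundary is observed, and $\gamma^{-3/2+o(1)}$ if only a compactly contained subdomain is observed.

**Keywords:** parametric optimal control, elliptic equation, boundary control, Lipschitz constant, Tikhonov regularization, fractional Laplacian.

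## 1. Introduction

Malanowski and Tröltzsch (2000) proved that an elliptic boundary control is Lipschitz stable in $L^\infty$, under perturbations $\int_\Gamma hu\,dS$ of the cost, exactly when a coercivity condition holds in $L^2$. One half of this equivalence is quantitative: a Lipschitz constant $\ell$ yields the coercivity constant $1/(2\ell)$. The other half rests on Unger (1997) and comes without an estimate of $\ell$. It is therefore natural to ask how large $\ell$ can be for a given coercivity constant $\gamma$.

We study this question for tracking problems, where $\gamma$ is the Tikhonov weight. Let $\ell(\gamma)$ be the best Lipschitz constant over all bounded $h$, and let $\Omega\subset\mathbb R^n$ be smooth. The answer depends on where the state is observed.

| Observation | Dimension | Order of $\ell(\gamma)$ as $\gamma\to0$ |
|---|---|---|
| includes the boundary | $n\ge2$ | $\gamma^{-1}$ |
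| all of $\Omega$, no boundary term | $n=2$ | $\gamma^{-4/3}\lvert\log\gamma\rvert^{-2/3}$ |
| a compactly contained subdomain only | $n\ge2$ | $\gamma^{-3/2+o(1)}$ |

The second line is the main result. There the loss against $1/\gamma$ is caused by the constraints, and a power is lost in every $L^p$ with $p\ne2$. The lower bound of that line holds for all $n$, but we do not determine the exact order for $n\ge3$.

To our knowledge, these orders have not been determined before. A standard energy argument, recalled in Lemma 4.1, gives $\ell(\gamma)\le C\gamma^{-3/2}$ in the third line, and in the second for $n\le3$. Work on small or vanishing $\gamma$ treats convergence for fixed data (von Daniels, 2018), or stability of the controls in $L^1$ under growth conditions (Domínguez Corella, Jork and Veliov, 2022). The constant $1/\gamma$ underlies the residual error estimate in $L^2$ of Tröltzsch and Volkwein (2009), and $\ell(\gamma)$ is its maximum norm counterpart. Maximum norm estimators for distributed control with fixed $\gamma$ are given by Otárola, Rankin and Salgado (2019).

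The problem reduces to bounding a kernel smoothing operator with an arbitrary weight $0\le\theta\le1$. For certain kernels, bounds uniform in $\gamma$ are known when the weight stays away from zero (Eggermont and LaRiccia, 2006; Hou and Li, 2026). Our weight vanishes on the active set.

In the main case the kernel inverts an operator of order three, and such operators have no general maximum principle (Abatangelo, Jarohs and Saldaña, 2018). We show that on a curve the *derivative* of the solution can nevertheless be estimated by comparison. Comparison with a one-dimensional profile is a known idea: see Modica (1985) and, for the half-Laplacian, Kiselev, Nazarov and Volberg (2007). The new ingredient is Lemma 3.1, which makes it work at order three.

Section 2 states the problem and reduces it to linear estimates. Section 3 contains the comparison argument. Upper bounds are proved in Section 4. Section 5 gives the lower bounds and the final theorem.

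## 2. Preliminaries

For $\gamma>0$ and $h\in L^\infty(\Gamma)$, problem $(O_h)$ is to minimize

$$\frac12\int_\omega(y-y_\Omega)^2dx+\int_\Gamma\Big[\frac\beta2(y-y_\Gamma)^2+\frac\gamma2u^2+hu\Big]dS$$

subject to

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=u\ \text{ on }\Gamma,\qquad q\le u\le r\ \text{ a.e. on }\Gamma .$$

The standing assumptions are:

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain with $C^\infty$ boundary $\Gamma$. The targets $y_\Omega,y_\Gamma$ are bounded and measurable, and $q<r$ are real numbers.

**(A2)** The set $\omega$ is open, with $\omega=\Omega$ or $\bar\omega\subset\Omega$, and one of the following holds:

- **(B)** (*boundary observation*) $\beta>0$;
- **(D)** (*domain observation*) $\beta=0$ and $\omega=\Omega$;
- **(I)** (*interior observation*) $\beta=0$, $\omega\neq\emptyset$ and $\bar\omega\subset\Omega$.

We write $d=n-1$, $\|\cdot\|_p$ for the norm of $L^p(\Gamma)$, and $(\cdot,\cdot)$ for the pairing on $\Gamma$. Throughout, $\gamma$ is sufficiently small. Positive constants $c,C$ depend only on $\Omega,\omega,\beta$, unless indicated otherwise.

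Let $\mathcal P$ be the Poisson operator of the Dirichlet problem for $-\Delta+1$, and let $\Lambda=\partial_\nu\mathcal P$. Then $y=\mathcal P\Lambda^{-1}u$. Up to a constant, the cost equals

$$\tfrac12((\gamma+K)u,u)+(h-h_*,u),\qquad K=\Lambda^{-1}(\mathcal P^*\chi_\omega\mathcal P+\beta)\Lambda^{-1},$$

where $h_*\in L^\infty(\Gamma)$ is determined by the targets. The operator $K$ is symmetric, nonnegative and compact. Hence $(O_h)$ has a unique optimal control $u_h$, and $\gamma$ is the best coercivity constant on $L^2(E)$ for every $E\subset\Gamma$ of positive measure.

Let $\ell_p(\gamma)$ be the least constant such that

$$\|u_{h'}-u_{h''}\|_p\le\ell_p(\gamma)\|h'-h''\|_p\quad\text{for all }h',h''\in L^\infty(\Gamma),$$

and put $\ell=\ell_\infty$. Our question is:

*How fast does $\ell(\gamma)$ grow as $\gamma\to0$?*

We use two facts from the calculus of boundary problems (Boutet de Monvel, 1971; Grubb, 2009, Chapters 10 and 11). The operator $\Lambda$ is an invertible classical pseudodifferential operator with principal symbol $|\xi|$. The operator $\mathcal P^*\mathcal P$ is a classical pseudodifferential operator with principal symbol $\int_0^\infty e^{-2\tau|\xi|}d\tau=1/(2|\xi|)$.

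Recall also that a pseudodifferential operator of negative order on $\Gamma$ is compact in $L^\infty$. It maps $L^1$ into some $L^p$ with $p>1$, and some $L^p$ with $p<\infty$ into $C(\Gamma)$.

**LEMMA 2.1** *The operator $K$ is injective on distributions. In case (I) it has a smooth kernel. In cases (B) and (D), $A=K^{-1}$ is a classical pseudodifferential operator with principal symbol $\beta^{-1}|\xi|^2$ and $2|\xi|^3$, respectively. With $s=1$ in case (B) and $s=3/2$ in case (D),*

$$(Kv,v)\le C\|v\|_{H^{-s}}^2,\qquad (Ag,g)\ge c\|g\|_{H^s}^2. \tag{1}$$

*Proof* If $\bar\omega\subset\Omega$, then $\mathcal P^*\chi_\omega\mathcal P$ has a smooth kernel by interior regularity. Thus $K$ is smoothing in case (I). In the other two cases it is elliptic, with principal symbol $\beta|\xi|^{-2}$ or $\frac12|\xi|^{-3}$.

Let $Kw=0$. In the elliptic cases $w$ is smooth, and $(Kw,w)=0$ gives $w=0$. In case (I), $(Kw,w)=0$ shows that the analytic function $\mathcal P\Lambda^{-1}w$ vanishes on $\omega$, hence on $\Omega$. Again $w=0$.

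In the elliptic cases $K$ is therefore invertible. The first inequality in (1) is continuity. The second follows from it and from $(g,v)^2\le(Ag,g)(Kv,v)$. $\square$

For a measurable $\theta:\Gamma\to[0,1]$ put

$$R_\theta=(\gamma+\theta K)^{-1}\theta=\sqrt\theta\,(\gamma+\sqrt\theta K\sqrt\theta)^{-1}\sqrt\theta .$$

This operator is symmetric, and $\|R_\theta\|_{2\to2}\le1/\gamma$. It is bounded in $L^\infty$ by the Fredholm alternative. By duality and interpolation it is bounded in all $L^p$, with equal norms for conjugate exponents.

For $\theta=\chi_E$ we write $R_E$. Thus $v=R_Ef$ vanishes outside $E$ and solves $(\gamma+K)v=f$ on $E$.

**LEMMA 2.2** *For $1\le p\le\infty$,*

$$\sup_E\|R_E\|_{p\to p}\le\ell_p(\gamma)\le\sup_\theta\|R_\theta\|_{p\to p}. \tag{2}$$

*The left inequality persists if $h',h''$ are restricted to any $L^\infty$-neighborhood of $h_0=h_*-(\gamma+K)q$.*

*Proof* We have $u_h=\Pi(\gamma^{-1}(h_*-h-Ku_h))$, where $\Pi$ is the projection onto $[q,r]$. Difference quotients of $\Pi$ lie in $[0,1]$. Hence $v=u_{h'}-u_{h''}$ satisfies $\gamma v=-\theta(Kv+h'-h'')$ for some $\theta$. This gives the right inequality.

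For the left one we use the device of Section 4 in Malanowski and Tröltzsch (2000). For small $\epsilon>0$ set

$$\hat u=q+\epsilon\chi_E,\qquad \hat h=h_*-(\gamma+K)\hat u+\epsilon\chi_{\Gamma\setminus E}.$$

Let $f\in L^\infty$ and let $|\tau|$ be small. The control $\hat u-\tau R_Ef$ lies in $(q,r)$ on $E$ and equals $q$ elsewhere. For the parameter $\hat h+\tau f$, the gradient of the cost at this control is zero on $E$ and positive elsewhere. So this control is optimal. Finally, $\hat h\to h_0$ as $\epsilon\to0$. $\square$

In particular $\ell_2(\gamma)=1/\gamma$. Define

$$\kappa_\theta=\|KR_\theta\|_{\infty\to\infty}=\|R_\theta K\|_{1\to1},$$

and write $\kappa_E$ when $\theta=\chi_E$.

**LEMMA 2.3** *We have*

$$\max\{1,\sup_E\kappa_E\}\le\gamma\,\ell(\gamma)\le1+\sup_\theta\kappa_\theta. \tag{3}$$

*In cases (B) and (D), for $\eta\in L^2$ and $a=\theta/\gamma$,*

$$R_\theta K\eta=ag,\quad\text{where }(A+a)g=\eta\ \text{ and }\ \|g\|_{H^s}\le C\|\eta\|_{H^{-s}}. \tag{4}$$

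*Proof* The upper bound follows from $\gamma R_\theta f=\theta(f-KR_\theta f)$.

If a ball $N\subset\Gamma$ shrinks to a point, then $(\gamma+K)\chi_N=\gamma+o(1)$ on $N$. So $\gamma\ell\ge1$ by (2).

Next let $v=R_Ef$ with $\|f\|_\infty\le1$, and center $N$ at a maximum point of the continuous function $|Kv|$. Let $\tilde v=-Kv/\gamma$ on $N$ and $\tilde v=v$ elsewhere. As $N$ shrinks, $\|K(\tilde v-v)\|_\infty\to0$. Hence $|(\gamma+K)\tilde v|\le1+o(1)$ on $E\cup N$, and $\tilde v=0$ outside this set. By (2),

$$\|Kv\|_\infty/\gamma\le\|\tilde v\|_\infty\le(1+o(1))\ell ,$$

which proves (3).

In (4), the existence of $g$ and its bound follow from (1). Since $K(ag)=K\eta-g$, we get $(\gamma+\theta K)(ag)=\theta K\eta$. $\square$

## 3. A gradient estimate for a third order inequality

For bounded $w\in C^{1,1/2}_{loc}(\mathbb R)$ let

$$\mathcal Dw(x)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{w(x)-w(z)}{(x-z)^2}\,dz .$$

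On periodic functions, $\mathcal D$ is the Fourier multiplier $|\xi|$.

Let $\psi(z)=\sqrt{z(2-z)}$ on $[0,2]$, extended by zero. Then $0\le\psi\le1$ and $\int\psi=\pi/2$. The harmonic extension of $\psi(1+\cdot)$ to the upper half plane is $\mathrm{Re}(\sqrt{1-\zeta^2}+i\zeta)$. Its normal derivative gives the classical formula

$$\mathcal D\psi=1\ \text{ on }(0,2),\qquad \mathcal D\psi=-k\ \text{ elsewhere},\qquad k(z)=\frac{|z-1|}{\sqrt{z(z-2)}}-1 . \tag{5}$$

Outside $[0,2]$ put $\rho(z)=k(z)-1/(2z^2)$. Since $|k'|=(z(z-2))^{-3/2}$, we have $\rho'<0$ both on $(-\infty,0)$ and on $(2,\infty)$. On the latter interval $\rho>0$, and

$$\int_2^\infty\rho\,dz=1-\tfrac14=\tfrac34. \tag{6}$$

**LEMMA 3.1** *Let $V\in C^{2,1/2}_{loc}(\mathbb R)$ have a bounded derivative. Suppose that $V(0)=V'(0)=0$ and $zV(z)\ge0$ for all $z$. Then*

$$\mathcal T(V):=\int_0^2\psi(z)\,[\mathcal DV'(z)-\mathcal DV'(0)]\,dz\ \ge\ \frac98V(2)-\int_2^\infty\rho V'dz .$$

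*Proof* The sign condition forces $V''(0)=0$, so $V'(z)=O(|z|^{3/2})$ near zero. Thus $-\frac\pi2\mathcal DV'(0)=\int V'/(2z^2)\,dz$, and the integral converges absolutely. By (5) and the symmetry of $\mathcal D$,

$$\mathcal T(V)=V(2)+\int_0^2\frac{V'}{2z^2}dz-\int_{-\infty}^0\rho V'dz-\int_2^\infty\rho V'dz .$$

Integrate by parts. The second term equals $V(2)/8+\int_0^2Vz^{-3}dz\ge V(2)/8$. The third, with its sign, equals $\int_{-\infty}^0\rho'V\,dz\ge0$. $\square$

**PROPOSITION 3.2** *Let $\lambda\ge e$, and let $P\in H^3_{loc}(\mathbb R)$ be $1$-periodic with*

$$\operatorname{sgn}(P)\,\mathcal D^3P\le\lambda\,\chi_{\{|P|<1\}}\quad\text{a.e.} \tag{7}$$

*Then, with an absolute constant $C$, for $0<|x-x'|\le1$,*

$$|P(x)-P(x')|\le C\lambda^{1/3}(\log\lambda)^{-2/3}\,|x-x'|\log\frac e{|x-x'|}. \tag{8}$$

*Proof* **Step 1: the profile.** Put

$$C_0=\sup_{z_1\ge0}\int_0^\infty\rho(2+z)\log\Big(1+\frac{z+2}{|z-z_1|}\Big)dz,\qquad M=2C_0+10 .$$

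The logarithm is at most $\log(z+3)+\log_+(1/|z-z_1|)$, and $\rho(2+z)\le C\min\{z^{-1/2},z^{-2}\}$. Hence $C_0$ is finite by Hölder's inequality. Define

$$t=(\lambda\log\lambda)^{-1/3},\qquad \Theta_0=27\lambda t^2=27\lambda^{1/3}(\log\lambda)^{-2/3},$$

$$\varphi(s)=M+\frac12\log\frac{s^2+1}{s^2+t^2},\qquad\Phi(s)=\int_0^s\varphi .$$

The function $\varphi\ge M$ is even and decreases on $[0,\infty)$. Since $|s\varphi'(s)|\le1$,

$$\varphi(s)\le\varphi(s')+\log_+(s'/|s|)\quad\text{for }s'>0. \tag{9}$$

Harmonic extension gives

$$\mathcal D\varphi(s)=\frac t{s^2+t^2}-\frac1{s^2+1}. \tag{10}$$

Moreover $\Phi(t)\ge t\varphi(t)\ge\frac t3\log\lambda$, so

$$\Theta_0\Phi(t)\ge9. \tag{11}$$

We claim that $\Phi^{-1}(P/\Theta_0)$ is $1$-Lipschitz. This gives $|P(x)-P(x')|\le2\Theta_0\Phi(|x-x'|/2)$. Estimate (8) then follows from $\varphi(s)\le M+\frac12\log(1+s^{-2})$.

**Step 2: a contact point.** Suppose that the claim fails. The maximum of $|(\Phi^{-1}(P/\Theta))'|$ is continuous in $\Theta$ and tends to zero as $\Theta\to\infty$. So it equals $1$ for some $\Theta>\Theta_0$. Put $U=P/\Theta$ and $X=\Phi^{-1}(U)$.

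Condition (7) is invariant under translation, reflection and change of sign. We may therefore assume

$$|X'|\le1,\qquad X'(0)=1,\qquad s_0:=X(0)\ge0 .$$

The function $W(x)=\Phi(s_0+x)-U(x)$ then satisfies $W(0)=W'(0)=0$ and $xW(x)\ge0$.

Let $2\delta$ be the first positive solution $x$ of

$$U(x)-U(0)=\tfrac19[\Phi(s_0+x)-\Phi(s_0)]. \tag{12}$$

The left side is the larger one for small $x>0$, and it vanishes at $x=1$. Thus $0<2\delta<1$. We shall estimate $\mathcal T(V)$ from both sides for $V(z)=W(\delta z)/\delta$.

**Step 3: upper estimate.** On $(0,2\delta)$ we have $P(x)\ge\frac\Theta9\Phi(s_0+x)>0$. By (11), $P(x)\ge1$ there whenever $s_0+x\ge t$. Since $(\mathcal DU')'=-\mathcal D^3U$, condition (7) yields, for $0<x<2\delta$,

$$\mathcal DU'(x)-\mathcal DU'(0)\ge-\frac\lambda\Theta(t-s_0)_+\ge-\frac t{s_0^2+t^2}.$$

The last step uses $\lambda t/\Theta\le1/(2t)$. Together with (10), this gives

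$$\mathcal DW'(x)-\mathcal DW'(0)\le1+\frac t{(s_0+x)^2+t^2}.$$

Therefore

$$\mathcal T(V)=\int_0^{2\delta}\psi(x/\delta)\,[\mathcal DW'(x)-\mathcal DW'(0)]\,dx\le1+\pi. \tag{13}$$

**Step 4: lower estimate.** Let $N=\varphi(s_0+2\delta)\ge M$. By (12),

$$V(2)=\frac8{9\delta}[\Phi(s_0+2\delta)-\Phi(s_0)]\ge\frac{16}9N. \tag{14}$$

Write $X(2\delta)=\delta z_1$. Then $\delta z_1\ge s_0$, and $X(2\delta+\delta\tau)\ge\delta(z_1-\tau)$ for $\tau>0$. Hence

$$V(2+\tau)-V(2)\le N\tau+\int_0^\tau\varphi(\delta(z_1-z))\,dz\le\int_0^\tau\Big[2N+\log\Big(1+\frac{z+2}{|z-z_1|}\Big)\Big]dz .$$

Here we used (9) with $s'=s_0+2\delta\le\delta(|z-z_1|+z+2)$. Multiply by $-\rho'(2+\tau)>0$ and integrate over $\tau>0$. By Fubini's theorem and (6),

$$\int_2^\infty\rho V'dz\le\tfrac32N+C_0. \tag{15}$$

Lemma 3.1, (14) and (15) give $\mathcal T(V)\ge N/2-C_0\ge5$. This contradicts (13). $\square$

## 4. Lipschitz constant: upper bounds

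We begin with the standard energy estimate.

**LEMMA 4.1** *In case (I), and in case (D) with $n\le3$, we have $\ell(\gamma)\le C\gamma^{-3/2}$.*

*Proof* In both cases $\|Kv\|_\infty^2\le C(Kv,v)$. In case (I) this is the Cauchy–Schwarz inequality for a bounded positive semidefinite kernel. In case (D) it follows from (1) and $H^{3/2}(\Gamma)\subset C(\Gamma)$.

For $v=R_\theta f$, pair $\gamma v=\theta(f-Kv)$ with $Kv$. This gives $\gamma(Kv,v)\le\frac14\|f\|_2^2$. Thus $\kappa_\theta\le C\gamma^{-1/2}$, and (3) applies. $\square$

From now on let

$$\mu(\gamma)=\gamma^{-1/3}|\log\gamma|^{-2/3}.$$

**PROPOSITION 4.2** *In case (D) with $n=2$, we have $\gamma\ell(\gamma)\le C\mu(\gamma)$.*

*Proof* The boundary consists of finitely many closed curves. Define $\mathcal D$ on each of them by arc length. By Lemma 2.1, $A=2\mathcal D^3+B$, where $B$ has order two.

Fix $a=\theta/\gamma$ and $f$ with $\|f\|_\infty\le1$. Let $P\in H^3(\Gamma)$ solve

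$$2\mathcal D^3P+aP=af .$$

On components where $a=0$ a.e. we take $P=0$. On the others $P$ exists by the Lax–Milgram lemma. There $\int a(P-f)\,dS=0$, so $|P|\le1$ at some point.

We have

$$2\operatorname{sgn}(P)\,\mathcal D^3P\le a(1-|P|)\le\gamma^{-1}\chi_{\{|P|<1\}}.$$

After rescaling a component of length $T$, Proposition 3.2 applies with $\lambda=T^3/(2\gamma)$. Hence

$$\|P\|_\infty+\|P\|_{H^{1/2}}\le C\|P\|_{C^{0,3/4}}\le C\mu(\gamma).$$

Let $\eta$ and $g$ be as in (4). On a curve $L^1\subset H^{-3/2}$, so $\|Bg\|_{H^{-1/2}}\le C\|g\|_{H^{3/2}}\le C\|\eta\|_1$. It follows that

$$|(R_\theta K\eta,f)|=|(g,(2\mathcal D^3+a)P)|=|(\eta-Bg,P)|\le C\mu(\gamma)\|\eta\|_1 .$$

Thus $\kappa_\theta\le C\mu(\gamma)$, and (3) applies. $\square$

**REMARK 4.3** In the same setting, the problem without constraints has Lipschitz constant $\|R_\Gamma\|_{\infty\to\infty}\le C/\gamma$. Indeed, $\gamma R_\Gamma f=f-g$ with $g=(1+\gamma A)^{-1}f$. Interpolation between $L^2$ and $H^3$ gives $\|Bg\|_2\le C\gamma^{-2/3}\|f\|_2$. Also $g=(1+2\gamma\mathcal D^3)^{-1}(f-\gamma Bg)$. The convolution kernel of this inverse has $L^1$ norm $O(1)$ and $L^2$ norm $O(\gamma^{-1/6})$. Hence $\|g\|_\infty\le C\|f\|_\infty$.

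**PROPOSITION 4.4** *In case (B), we have $\ell(\gamma)\le C/\gamma$ for every $n\ge2$.*

*Proof* Write $A=L+B$, where $L=\beta^{-1}(1-\Delta_\Gamma)$ and $B$ now has order one. For bounded $a\ge0$ put $G=(L+a)^{-1}$ and $Q=-BG$. No constant below depends on $a$.

The weak maximum principle gives $\|G(af)\|_\infty\le\|f\|_\infty$. By duality (cf. Brezis and Strauss, 1973),

$$\|aG\eta\|_1\le\|\eta\|_1,\qquad\|LG\eta\|_1\le2\|\eta\|_1. \tag{16}$$

Since $BL^{-1}$ has negative order, $Q$ is bounded from $L^1$ into some $L^{p_0}$ with $p_0>1$. Since $G:H^{-1}\to H^1$ is bounded, $Q$ is also bounded from some $L^{p_1}$ with $p_1<2$ into $L^2$.

Take a large integer $m$ and $\epsilon=1/(2m)$. Then $Q:L^{1/\tau}\to L^{1/(\tau-\epsilon)}$ is bounded for $\tau=1$ and for $\tau=\frac12+\epsilon$. By the Riesz–Thorin theorem it is bounded for all $\tau$ in between. Hence $Q^m:L^1\to L^2$ is bounded.

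As $(A+a)G=I-Q$, the solution of $(A+a)g=\eta$ is

$$g=\sum_{j=0}^{m-1}GQ^j\eta+(A+a)^{-1}Q^m\eta .$$

Applying $B$, and using the bound in (4) for the last term, we get $\|Bg\|_1\le C\|\eta\|_1$. Finally $ag=aG(\eta-Bg)$, so (16) gives $\|ag\|_1\le C\|\eta\|_1$. Thus $\kappa_\theta\le C$. $\square$

## 5. Lipschitz constant: lower bounds

Large constants arise when the constraints are inactive on a thin set on which a function in the range of $K$ is small. The next lemma quantifies this.

**LEMMA 5.1** *Let $\eta\in L^\infty$ and $g=K\eta$. If $v\in L^2\setminus\{0\}$ vanishes outside $E$, then*

$$\frac{(g,v)^2}{\gamma\|v\|_2^2+(Kv,v)}\le\|g\|_{L^\infty(E)}\|R_Eg\|_1,\qquad\|R_Eg\|_1\le\gamma\ell(\gamma)\|\eta\|_1 .$$

*Proof* Put $w=R_Eg$. Then $(g,v)=((\gamma+K)w,v)$ and $(g,w)=((\gamma+K)w,w)$. The first estimate follows from the Cauchy–Schwarz inequality for $\gamma+K$ and from $(g,w)\le\|g\|_{L^\infty(E)}\|w\|_1$. The second is contained in (3). $\square$

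Fix a chart of $\Gamma$ with coordinates $x\in(-x_*,x_*)^d$, taking arc length if $d=1$. Write $x=(x_1,x')$. Fix $\zeta\in C_c^\infty(-1,1)$ with integral one.

**PROPOSITION 5.2** *Let $n\ge2$. In case (D), $\gamma\ell(\gamma)\ge c\mu(\gamma)$. In case (I), $\gamma\ell(\gamma)\ge c_\epsilon\gamma^{-1/2+\epsilon}$ for every $\epsilon>0$.*

*Proof* **Case (D).** Choose $g\in C^\infty(\Gamma)$ equal to $x_1$ on $[-x_*/2,x_*/2]^d$, and put $\eta=Ag$. Let

$$t=(\gamma/|\log\gamma|)^{1/3},\qquad E=(-t,t)\times(-x_*/2,x_*/2)^{d-1}.$$

Define $v$ by

$$v\,dS=-t^{-2}\zeta'(x_1/t)\,\zeta_1(x')\,dx .$$

Here $\zeta_1$ is a fixed test function on $(-x_*/2,x_*/2)^{d-1}$ with integral one; it is omitted if $d=1$. Then $(g,v)=1$ and $\|v\|_2^2\le Ct^{-3}$. By (1),

$$(Kv,v)\le C\int_{\mathbb R}\frac{\xi^2|\hat\zeta(t\xi)|^2}{(1+\xi^2)^{3/2}}d\xi\le C\log\frac1t .$$

Since $|g|\le t$ on $E$, Lemma 5.1 gives

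$$\|R_Eg\|_1\ge\frac c{t\,(\gamma t^{-3}+\log(1/t))}\ge c\mu(\gamma). \tag{17}$$

As $\eta$ does not depend on $\gamma$, the assertion follows.

**Case (I).** Fix an integer $m\ge1$. Every Taylor polynomial of degree $m$ at $x=0$ is attained by some $K\eta$ with $\eta$ smooth. Otherwise a nonzero distribution $w$ supported at that point would annihilate all such $K\eta$. Then $Kw=0$, contrary to Lemma 2.1.

Choose $\eta$ so that $g=K\eta=x_1^m+O(|x|^{m+1})$. Let $E=(-t,t)^d$ and

$$v\,dS=\frac{(-1)^m}{m!}\,\partial_1^m\prod_{i=1}^d t^{-1}\zeta(x_i/t)\,dx .$$

As $t\to0$, we have $(g,v)\to1$, $\|v\|_2^2\le C_mt^{-2m-d}$, and $|g|\le C_mt^m$ on $E$. Since $K$ has a smooth kernel, $(Kv,v)\le C_m$. With $t=\gamma^{1/(2m+d)}$, Lemma 5.1 gives

$$\gamma\ell(\gamma)\ge c_m\gamma^{-m/(2m+d)}$$

for $\gamma$ below a threshold depending on $m$. Above it, the bound follows from $\gamma\ell\ge1$ after decreasing $c_m$. It remains to take $m$ large. $\square$

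**PROPOSITION 5.3** *In case (D) with $n=2$, for $1\le p\le\infty$,*

$$c\,|\log\gamma|^{-2/3}\le\gamma^{1+\frac13|1-2/p|}\,\ell_p(\gamma)\le C. \tag{18}$$

*Proof* The proof of Proposition 4.2 gives $\|R_\theta\|_{1\to1}=\|R_\theta\|_{\infty\to\infty}\le C\gamma^{-4/3}$. Interpolation with $\|R_\theta\|_{2\to2}\le1/\gamma$, together with (2), gives the upper bound.

For the lower bound we construct a set $F$ with $\|R_F\|_{p\to p}$ large. By symmetry it suffices to treat $p\le2$.

Let $\delta_0$ be the Dirac measure at $x=0$. By Lemma 2.1, the functions $k_0=K\delta_0$ and $k_1=-K\delta_0'$ are continuous and linearly independent. Choose points $z_0,z_1\in\Gamma$, different from $x=0$, with $\det(k_i(z_j))\ne0$. Let $I_j$ be the arc of length $\gamma$ centered at $z_j$. There are coefficients $c_j$, bounded as $\gamma\to0$, such that

$$\eta=\gamma^{-1}(c_0\chi_{I_0}+c_1\chi_{I_1}),\qquad g=K\eta$$

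satisfy $g(0)=(\eta,k_0)=0$ and $g'(0)=(\eta,k_1)=1$.

The kernel of $K$ is smooth off the diagonal. So $g=x+O(x^2)$ near zero, uniformly in $\gamma$. Take $t,E,v$ as in case (D) above. Then $(g,v)=1+O(t)$ and $|g|\le Ct$ on $E$, so (17) remains valid.

Put $w=\eta-R_Eg$, which vanishes outside $F=E\cup I_0\cup I_1$. By (4), $Kw=(A+\chi_E/\gamma)^{-1}\eta$, and hence $\|Kw\|_\infty\le C\|\eta\|_1\le C$. Thus $(\gamma+K)w$ is bounded by $C$ on $I_0\cup I_1$, and it vanishes on $E$. By Hölder's inequality and (17),

$$c\,t^{1/p-1}\mu(\gamma)\le\|w\|_p\le C\gamma^{1/p}\|R_F\|_{p\to p}.$$

Since $t\le\gamma^{1/3}$, this and (2) give the lower bound. $\square$

We now collect the results.

**THEOREM 5.4** *Let (A1) and (A2) hold, and let $\gamma>0$ be sufficiently small.*

*(i) In case (B), for every $n\ge2$,*
$$\gamma^{-1}\le\ell(\gamma)\le C\gamma^{-1}.$$

*(ii) In case (D) with $n=2$, estimate (18) holds and*
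$$c\,\gamma^{-4/3}|\log\gamma|^{-2/3}\le\ell(\gamma)\le C\,\gamma^{-4/3}|\log\gamma|^{-2/3}.$$
*The left inequality holds for every $n\ge2$. For $n=3$ we also have $\ell(\gamma)\le C\gamma^{-3/2}$.*

*(iii) In case (I), for every $n\ge2$ and $\epsilon>0$,*
$$c_\epsilon\gamma^{-3/2+\epsilon}\le\ell(\gamma)\le C\gamma^{-3/2}.$$

*In particular, in every dimension, $\gamma\ell(\gamma)$ stays bounded as $\gamma\to0$ if and only if $\beta>0$. All these estimates remain valid when the parameters are restricted to an arbitrary $L^\infty$-neighborhood of $h_0=h_*-(\gamma+K)q$.*

*Proof* The upper bounds are Lemma 4.1 and Propositions 4.2 and 4.4. The lower bounds are (3) and Proposition 5.2, while (18) is Proposition 5.3. Every lower bound was obtained through the left side of (2), so the last assertion follows from Lemma 2.2. $\square$
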